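# Sharp rates for change-point detection in multivariate count time series with slowly decaying memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diop and Kengne (2021) test for a parameter change in multivariate count series specified only through their conditional mean. They assume that the influence of lag $k$ is $O(k^{-\gamma})$ with $\gamma>3/2$. We ask whether another contrast, or any other procedure, can dispense with this condition. For bounded feedback with weights $k^{-\gamma}$, $1<\gamma<3/2$, the minimax rate for estimating the intercept is shown to be $(n\log^2 n)^{1-\gamma}$, so that no contrast is $\sqrt n$-consistent. This is also the detection rate under their alternative. If the series keeps its own past after the change, much smaller changes are detectable: for a jump $\delta$ at time $n\tau$ and conditional variance at most $\sigma^2$, the detection boundary is
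$$n\tau\sqrt{1-\tau}\,|\delta|^2=(3-2\gamma)\,\sigma^2\log n\,\log\log n ,$$
and the constant is exact.

## 1 Introduction

A classical way to detect a parameter change is to compare the estimates computed on each side of a candidate date. Diop and Kengne (2021) carry this out for a general contrast. They apply it to the class $\mathcal{MOD}(f_\theta)$ of $\mathbb N_0^m$-valued processes such that
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots),\qquad \mathcal F_{t}=\sigma(Y_s,\ s\le t). \tag{1.1}$$
The conditional distribution, including the dependence between components, is left unspecified. For observations $Y_1,\dots,Y_n$, consider the following hypotheses.

- **H$_0$:** The sample comes from a stationary ergodic solution of (1.1).
- **H$_1$:** $Y_t=Y^{(1)}_t$ for $t\le t^*$ and $Y_t=Y_t^{(2)}$ for $t>t^*$, where $Y^{(1)},Y^{(2)}$ are stationary ergodic solutions with parameters $\theta_1\ne\theta_2$. Their joint law is unrestricted.
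- **H$_1'$:** $(Y_t)_{t\le t^*}$ comes from a stationary ergodic solution with parameter $\theta_1$, and (1.1) holds for $t>t^*$ with parameter $\theta_2\neq\theta_1$.

The alternative H$_1$ is that of Diop and Kengne (2021). Changes of the type H$_1'$ are studied, for instance, by Bardet *et al.* (2012).

Since $Y_0,Y_{-1},\dots$ are not observed, the contrast has to be truncated. Bardet and Wintenberger (2009), Doukhan and Kengne (2015) and Diop and Kengne (2021) make the truncation negligible through Lipschitz coefficients of order $k^{-\gamma}$ with $\gamma>3/2$. Robinson and Zaffaroni (2006) impose the same rate for ARCH($\infty$) models, and argue that their estimator has a non-negligible bias without it. These results concern particular estimators. Among lower bounds, Verzelen *et al.* (2023) give the sharp detection boundary for independent observations, and Herrera-Marín (2026) obtains slow rates for branching ratios over classes of long-memory kernels. We know of no minimax result for (1.1) with $\gamma<3/2$.

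In this contribution, we take
$$f_\theta(y_1,y_2,\dots)=\theta+\sum_{k\ge1}k^{-\gamma}\psi(y_k),\qquad 1<\gamma<3/2, \tag{1.2}$$
with $\gamma$ and the bounded function $\psi$ known, and establish the following.

(i) The minimax rate for estimating $\theta$ is $(n\log^2n)^{1-\gamma}$. The $\sqrt n$-normality assumption (A4) of Diop and Kengne (2021) fails on this class for every contrast.

(ii) The same rate is the minimax detection rate under H$_1$.

(iii) Under H$_1'$, a new test detects changes of order $(\log n\log\log n/n)^{1/2}$, and its constant is optimal. A jump can thus be detected while polynomially smaller than the best possible estimation error for the parameter itself.

Several ideas are borrowed. Treating the presample contribution as a nuisance goes back to Klein (1958) for geometric lags. We handle it by optimal recovery (Donoho (1994)) and by polynomial fits of logarithmic degree (Demanet and Townsend (2019)). Filters of logarithmic bandwidth are used for analytic signals by Golubev *et al.* (1996), and for locating a jump in a smooth signal by Goldenshluger *et al.* (2006). The mixture argument for an unknown date is of the type found in Ingster and Suslina (2003).

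Section 2 presents the assumptions and the estimation results. Section 3 deals with change-point detection, and Section 4 with examples. The proofs are gathered in Section 5.

## 2 Model formulation and inference

### 2.1 Assumptions

We write $|\cdot|$ for the Euclidean norm. The parameter set $\Theta\subset(0,\infty)^m$ is a compact box with non-empty interior.

**Assumption A.** The function $\psi:\mathbb N_0^m\to[0,\infty)^m$ is bounded and not constant. All the processes in H$_0$, H$_1$ and H$_1'$ satisfy, for all $t$,
$$\operatorname{Cov}(Y_t\mid\mathcal F_{t-1})\preceq\sigma^2I_m,\qquad \mathbb E|Y_t|^4\le K. \tag{2.1}$$

**Assumption B.** $\sigma\ge\sigma_0$ and $K\ge K_0\sigma^8$, where $\sigma_0,K_0$ are sufficiently large constants depending on $(\gamma,\psi,\Theta)$.

Both assumptions are in force throughout, but B is used only for the lower bounds. Let $\mathcal P(\theta)$ be the set of laws of stationary ergodic solutions of (1.1), (1.2) and (2.1). When the Lipschitz constant of $\psi$ is less than $1/\sum_k k^{-\gamma}$, these processes meet every condition of Theorem 4.3 of Diop and Kengne (2021) except $\gamma>3/2$.

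The variables
$$X_t=Y_t-\sum_{k=1}^{t-1}k^{-\gamma}\psi(Y_{t-k}),\qquad 1\le t\le n,$$
are observable. Under H$_0$,
$$X_t=\theta+R(t)+\xi_t,\qquad R(t)=\sum_{j\ge0}(t+j)^{-\gamma}\psi(Y_{-j}), \tag{2.2}$$
where $\xi_t=Y_t-\mathbb E(Y_t\mid\mathcal F_{t-1})$. Under H$_1'$, the same holds with $\theta_1$ for $t\le t^*$ and $\theta_2$ afterwards. The function $R$ is analytic on $\mathbb C\setminus(-\infty,0]$. It can imitate a constant very accurately, but a jump only poorly.

### 2.2 Estimator and asymptotic results

Let $L=\lfloor c_0\log n\rfloor$, let $T_L$ be the Chebyshev polynomial of degree $L$, and put
$$p(u)=\frac{1-T_L(1-2u)}{2L^2u}=\sum_{l<L}p_lu^l,\qquad a_l=\binom{\gamma+l-1}{l}.$$
Fit $\sum_{l\le 2L}\widehat\beta_l(1-2t/n)^l$ to $X_t$ by least squares on $\{t:|1-2t/n|\le\alpha\}$, and define
$$\widetilde\theta_n=\sum_{l<L}p_l\widehat\beta_l/a_l .$$
The small constants $c_0,\alpha>0$ are fixed in Section 5.1. Set
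$$r_n=(n\log^2n)^{1-\gamma}.$$

**Theorem 2.1.** *There exist $c,C>0$ such that, for $n$ large enough,*
$$c\,r_n^2\le\inf_{\widehat\theta_n}\ \sup_{\theta\in\Theta,\,P\in\mathcal P(\theta)}\mathbb E_P|\widehat\theta_n-\theta|^2\le \sup_{\theta\in\Theta,\,P\in\mathcal P(\theta)}\mathbb E_P|\widetilde\theta_n-\theta|^2\le C r_n^2,$$
*where the infimum is over all functions of $Y_1,\dots,Y_n$.*

The obstruction persists for processes that do not depend on $n$.

**Theorem 2.2.** *There is a family $P_\theta\in\mathcal P(\theta)$, $\theta\in\Theta$, such that for every sequence of estimators and every $\beta>\gamma-1$,*
$$\int_\Theta P_\theta\big(|\widehat\theta_n-\theta|\le n^{-\beta}\big)\,d\theta\longrightarrow0 .$$

By Fatou's lemma with $\beta<1/2$, any given estimator is $\sqrt n$-consistent under $P_\theta$ only for a Lebesgue-null set of $\theta$. This applies in particular to every minimum contrast estimator.

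## 3 Change-point tests and asymptotic results

Fix $\varepsilon\in(0,1/2)$ and assume that $\tau^*=t^*/n\in[\varepsilon,1-\varepsilon]$. For a set $\mathcal A$ of alternatives, define
$$\mathcal R_n(\mathcal A)=\inf_\varphi\Big\{\sup_{\mathrm H_0}\mathbb E\varphi+\sup_{\mathcal A}\mathbb E(1-\varphi)\Big\},$$
where $\varphi$ ranges over all tests based on $Y_1,\dots,Y_n$.

### 3.1 The alternative H$_1$

**Theorem 3.1.** *Let $\mathcal A_n$ be the part of* H$_1$ *where $|\theta_2-\theta_1|\ge\Delta_n>0$. Then $\mathcal R_n(\mathcal A_n)\to0$ if $\Delta_n/r_n\to\infty$, and $\mathcal R_n(\mathcal A_n)\to1$ if $\Delta_n/r_n\to0$.*

The rate is attained by a Wald-type test based on $\widetilde\theta$. The lower bound uses the freedom that H$_1$ leaves on the joint law of the two regimes.

### 3.2 The alternative H$_1'$

Fix $\eta\in(0,1/4)$. Let $\phi$ be a function whose Fourier transform $\widehat\phi(\nu)=\int e^{-i\nu x}\phi(x)dx$ is even, smooth, $[0,1]$-valued, equal to $1$ on $[-1,1]$ and zero outside $[-1-\eta,1+\eta]$. Put
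$$\Phi(x)=\int_{-\infty}^x\phi,\qquad \varrho(x)=\mathbf 1_{x>0}-\Phi(x),\qquad\omega(x)=x^2e^{-x^2}.$$
We change time through $u(x)=\cosh^{-2}(x/2)$. Its inverse $x(\cdot):[0,1]\to[0,\infty]$ satisfies $x'(u)=-1/(u\sqrt{1-u})$. For $J>0$ and $x_\tau=x(\tau)$, define
$$\rho_\tau(x)=\varrho\big(J(x_\tau+x)\big)+\varrho\big(J(x_\tau-x)\big),\qquad w_t(\tau)=\int_{x(t/n)}^{x((t-1)/n)}\rho_\tau(x)\,\omega(x)\,dx. \tag{3.1}$$
Thus $\rho_\tau$ is the step $\mathbf 1_{u(x)>\tau}$ with the frequencies below $J$ removed.

Take $\pi J=(1+\eta)(3/2-\gamma)\log n$, and let $\mathcal G_n$ be the set of multiples of $1/(J\log J)$ in $[\varepsilon,1-\varepsilon]$. The test statistic is
$$\widehat S_n=\max_{\tau\in\mathcal G_n}\frac{\big|\sum_{t=1}^nw_t(\tau)X_t\big|}{\big(\sum_{t=1}^nw_t(\tau)^2\big)^{1/2}},$$
and H$_0$ is rejected when $\widehat S_n>(1+\eta)\sigma\sqrt{2\log\log n}$.

**Theorem 3.2.** *For $\kappa>0$, let $\mathcal A_n'(\kappa)$ be the part of* H$_1'$ *where*
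$$n\tau^*\sqrt{1-\tau^*}\,|\theta_2-\theta_1|^2\ge\kappa\log n\,\log\log n .$$

*(i) If $\kappa>(3-2\gamma)\sigma^2$, then $\mathcal R_n(\mathcal A_n'(\kappa))\to0$. The above test achieves this whenever $(1+\eta)^5(3-2\gamma)\sigma^2<\kappa$.*

*(ii) If $\kappa<(3-2\gamma)\sigma^2$, then $\mathcal R_n(\mathcal A_n'(\kappa))\to1$.*

The usual CUSUM weight $\tau(1-\tau)$ is replaced by $\tau\sqrt{1-\tau}$. A change is therefore easiest to detect two thirds of the way through the sample.

## 4 Examples

The results cover threshold feedback $\psi(y)=a\mathbf 1_{y>y_0}$, saturating feedback $\psi(y)=a\min(y,y_0)$, and their multivariate versions.

Slow decay and nonlinearity both matter. For $\gamma\ge3/2$, the mean of $X_1,\dots,X_n$ is $\sqrt n$-consistent by (2.2). For $m=1$ and $\psi(y)=ay$ with $a\sum k^{-\gamma}<1$, the centered series is a summable moving average of $(\xi_t)$, so its sample mean gives a $\sqrt n$-consistent estimator.

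Unknown dependence between components is by itself enough to cause the slow rate.

**Proposition 4.1.** *Let $m=3$ and $\psi(y)=(a\mathbf 1_{y_2=y_3=0},0,0)^T$ with $0<a\sum k^{-\gamma}<1$. Theorems 2.1, 2.2 and 3.1 remain true when each component of $Y_t$ is required to be conditionally Poisson.*

## 5 Proofs of the main results

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $d_{TV}$ for the total variation distance and $\|\zeta\|_{H^1}^2=\int_{\mathbb R}(\zeta^2+\zeta'^2)$.

### 5.1 Proof of the upper bounds in Theorems 2.1 and 3.1

Put $h=n/2$. The binomial series gives, for $|1-t/h|<1$,
$$R(t)=\sum_{l\ge0}a_l\mu_l(1-t/h)^l,\qquad \mu_l=\sum_{j\ge0}(h+j)^{-\gamma}\Big(\frac h{h+j}\Big)^l\psi(Y_{-j}),$$
with $1\le a_l\le l+1$ and $|\mu_l|\le Cn^{1-\gamma}$. Let $\beta_l$ be the coefficients of $\theta+R$ in this expansion.

Since $p(\sin^2x)=\sin^2(Lx)/(L\sin x)^2$, we have $p(0)=1$ and $0\le p(u)\le\min(1,1/(L^2u))$ on $[0,1]$. Hence
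$$\Big|\sum_{l<L}\frac{p_l\beta_l}{a_l}-\theta\Big|=\Big|\sum_{l<L}p_l\mu_l\Big|\le C\sum_{j\ge0}(h+j)^{-\gamma}\min\Big(1,\frac{h+j}{L^2h}\Big)\le C(nL^2)^{1-\gamma}. \tag{5.1}$$

It remains to compare $\widehat\beta_l$ with $\beta_l$. The coefficients of a polynomial of degree at most $2L$ are bounded by $C^L$ times its supremum on $[-1,1]$, or on $[0,1]$. By Markov's inequality for the derivative, this supremum is at most $CL$ times the root mean square over a regular grid of mesh $o(L^{-2})$. So there is an absolute constant $C_0\ge 2$ with two properties for large $n$. First, $\sum|p_l|\le C_0^L$. Second, the $l$th coefficient of a polynomial of degree $2L$ in $1-t/h$ is at most $C_0^L\alpha^{-l}$ times its root mean square over the fitting window.

The polynomial with coefficients $\widehat\beta_l-\beta_l$ is the least-squares projection of the sum of $(\xi_t)$ and the Taylor tail. For $\alpha\le1/2$, the tail is $O(L\alpha^{2L}n^{1-\gamma})$. As the $\xi_t$ are uncorrelated, their projection has expected mean square $O(L/n)$. Therefore
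$$\Big(\mathbb E\Big|\sum_{l<L}\frac{p_l(\widehat\beta_l-\beta_l)}{a_l}\Big|^2\Big)^{1/2}\le C\,C_0^{2L}\alpha^{-L}\big(L\alpha^{2L}n^{1-\gamma}+\sqrt{L/n}\big).$$
Take $\alpha=1/(2C_0^2)$, and $c_0$ so small that $(2C_0^4)^L\le n^{(3/2-\gamma)/2}$. The right-hand side is then $O(n^{1-\gamma-c})$. With (5.1), this proves the upper bound of Theorem 2.1.

For Theorem 3.1, compute $\widetilde\theta$ separately from the first and from the last $\lfloor\varepsilon n\rfloor$ observations. Each block is a sample from a single stationary regime. Reject H$_0$ when the two estimates differ by more than $\Delta_n/2$. Both error probabilities are $O(r_n^2/\Delta_n^2)$. ∎

### 5.2 Proof of Theorem 3.2 (i)

The function $\varrho$ is odd off the origin and decays faster than any power, and $\widehat\varrho(\nu)=(1-\widehat\phi(\nu))/(i\nu)$. Plancherel's formula and the identity $|x|=\pi^{-1}\int(1-\cos\nu x)\nu^{-2}d\nu$ give
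$$\int\varrho^2\le\frac1\pi,\qquad\int_0^\infty\varrho=\frac12\int|x|\phi(x)dx=\frac1{2\pi}\int\frac{1-\widehat\phi(\nu)}{\nu^2}d\nu\ge\frac1{(1+\eta)\pi}. \tag{5.2}$$

**Lemma 5.1.** *Uniformly in $\tau\in\mathcal G_n$, the weights $w_t=w_t(\tau)$ satisfy:*

*(a) $|w_t|\le C/n$ and $\sum_t w_t^2\le(1+o(1))\,\omega(x_\tau)^2/(\pi Jn\tau\sqrt{1-\tau})$;*

*(b) $\sum_{t>k}w_t\ge(1+o(1))\,\omega(x_\tau)/((1+\eta)\pi J)$ whenever $|k/n-\tau|\le1/(J\log J)$;*

*(c) $|\sum_tw_t(\theta+R(t))|\le Cn^{-1/2-c}$ for every $\theta\in\Theta$ and every past.*

**Proof.** (a) We have $w_t=\int_{(t-1)/n}^{t/n}(\rho_\tau\omega)(x(u))\,|x'(u)|\,du$, and $\omega(x(u))|x'(u)|$ is bounded. This gives the first bound. By the Cauchy–Schwarz inequality,
$$\sum_tw_t^2\le\frac1n\int_0^\infty\frac{\rho_\tau(x)^2\omega(x)^2}{u(x)\sqrt{1-u(x)}}\,dx .$$
On $x\ge0$, the term $\varrho(J(x_\tau+x))$ is smaller than any power of $1/J$. Substitute $y=J(x_\tau-x)$ and apply (5.2).

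(b) The sum equals $\int_0^{x(k/n)}\rho_\tau\omega$, and $J(x_\tau-x(k/n))\to0$. The same substitution applies.

(c) For $|\arg t|\le\pi':=(1-\eta/2)\pi$, we have $|t+j|\ge c(|t|+j)$. It follows that
$$|R(t)|+|tR'(t)|\le C(|t|^{-\gamma}+|t|^{1-\gamma}).$$
Since $\omega$ decays faster than any power of $u(x)$, the mean value theorem and evenness yield
$$\sum_tw_t(\theta+R(t))=\frac12\int_{\mathbb R}\rho_\tau(x)\,\omega(x)\big\{\theta+R(nu(x))\big\}dx+O(n^{-\gamma}).$$
On the strip $|\operatorname{Im}x|\le\pi'$, we have $|\arg u(x)|\le\pi'$ and $|u(x)|^{-1}\le e^{|x|}$. Shifting the contour to the boundary of the strip shows that the Fourier transform of $\omega\,R(nu(\cdot))$ is $O(n^{1-\gamma}e^{-\pi'|\nu|})$. That of $\omega$ is $O(e^{-\nu^2/5})$.

Now $\widehat\rho_\tau$ is bounded and vanishes on $[-J,J]$. The integral is thus $O(n^{1-\gamma}e^{-\pi'J}+e^{-J^2/5})$. As $(1-\eta/2)(1+\eta)>1$, (c) follows. ∎

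Let $\bar w_t=w_t/(\sum_s w_s^2)^{1/2}$. By (b) and the Cauchy–Schwarz inequality, $(\sum w_t^2)^{1/2}\ge c/(J\sqrt n)$. Hence $|\bar w_t|\le CJ/\sqrt n$, and by (c) the term $\theta+R(t)$ contributes $o(1)$ to $\widehat S_n$.

We use the inequality of Freedman (1975): a martingale started at $0$, with increments bounded by $B$ and predictable variation at most $V$, exceeds $x>0$ with probability at most $\exp\{-x^2/(2V+2Bx)\}$.

For a unit vector $e$, truncate $e^T\xi_t$ at level $n^{1/3}$ and recenter it conditionally. The remainders are martingale differences with variance $O(n^{-2/3})$. By Chebyshev's inequality, their weighted sums are $o_P(1)$ uniformly on $\mathcal G_n$, which has $(\log n)^{1+o(1)}$ points. Freedman's inequality applies to the truncated part with $V=\sigma^2$ and $B=CJn^{-1/6}$. A union bound over $\mathcal G_n$ and a sufficiently fine finite net of unit vectors shows that the level tends to $0$, uniformly over H$_0$.

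Under $\mathcal A_n'(\kappa)$, take the point of $\mathcal G_n$ nearest to $\tau^*$. The noise there has second moment at most $m\sigma^2$. By (a) and (b),
$$|\theta_2-\theta_1|^2\Big(\sum_{t>t^*}\bar w_t\Big)^2\ge(1+o(1))\frac{2\kappa\log\log n}{(1+\eta)^3(3-2\gamma)} .$$
This exceeds the squared threshold by a fixed factor, so the power tends to $1$ uniformly. ∎

### 5.3 A least favorable stationary model

An arbitrary past cannot be prescribed, because the process must be stationary. We therefore let a hidden stationary process control the conditional mean of $\psi(Y_t)$, and perturb that process without noticeably changing its law.

Let $\mathcal V$ be the linear span of the vectors $\psi(y)-\psi(0)$, and fix a unit vector $b\in\mathcal V$. Let $\Lambda=[\lambda_-,\lambda_+]^m$, with $\lambda_->0$, contain a fixed neighborhood of all the values of $f_\theta$, $\theta\in\Theta$. Fix $\varsigma\in[\sigma/2,\sigma)$.

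**Lemma 5.2.** *If $\varsigma$ is large enough, there are $\psi_0\in\mathbb R^m$, $z_0>0$ and laws $Q_{\lambda,z}$, for $\lambda\in\Lambda$ and $|z|\le z_0$, under which*
$$\mathbb EY=\lambda,\qquad\operatorname{Cov}Y=\varsigma^2I_m,\qquad\mathbb E\psi(Y)=\psi_0+zb .$$
*They have a common support with $O(1)$ points, of norm $O(\varsigma^2)$. Their masses are positive and smooth in $(\lambda,z)$, with $\lambda$-derivatives $O(\varsigma^{-2})$.*

**Proof.** Choose $y^1,\dots,y^r$ such that the $\psi(y^l)-\psi(0)$ form a basis of $\mathcal V$. Give these points masses $q_l\in(0,q_0)$. Take $q_0<1/(2r)$ so small that they contribute at most $\lambda_-/2$ to each first moment and at most $\lambda_-^2/2$ to each second moment.

Put $k_1=\lfloor\varsigma^2/(2\lambda_+)\rfloor$ and $k_2=\lceil4\varsigma^2/\lambda_-\rceil$, and let $(e_i)$ be the canonical basis. For $i<j$, give $k_1(e_i+e_j)$ the mass that makes $\mathbb EY_iY_j=\lambda_i\lambda_j$. This mass is positive and $O(\varsigma^{-4})$.

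Next give $k_1e_i$ and $k_2e_i$ the masses that make $\mathbb EY_i=\lambda_i$ and $\mathbb EY_i^2=\lambda_i^2+\varsigma^2$. These two atoms must supply a first moment in $[\lambda_-/3,\lambda_+]$ and a second moment $\varsigma^2+O(1)$. The ratio of these moments lies in $(k_1,k_2)$, so both masses are positive. Put the remaining mass at $0$.

The masses of the large atoms are affine in $q$. They are $O(\varsigma^{-2})$, as are their derivatives in $(\lambda,q)$. Consequently,
$$\mathbb E\psi(Y)=\psi(0)+\sum_lq_l\big(\psi(y^l)-\psi(0)\big)+O(\varsigma^{-2}),$$
where the error lies in $\mathcal V$ and is also $O(\varsigma^{-2})$ in $C^1$. Let $\psi_0$ be the main term at $q_l\equiv q_0/2$. For small $z_0$ and large $\varsigma$, the linear system $\mathbb E\psi(Y)=\psi_0+zb$ has a solution $q\in(q_0/4,q_0)^r$, and $\partial_\lambda q=O(\varsigma^{-2})$. ∎

For small $v\in\mathbb R$, define the tilted law
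$$Q_{\lambda,z,v}(y)=Q_{\lambda-vb,z}(y)\,\big\{1+v\,b^T(y-\lambda+vb)/\varsigma^2\big\}. \tag{5.3}$$
Its mean is exactly $\lambda$, its covariance is at most $\sigma^2I_m$, and it gives $\psi$ the mean $\psi_0+zb+O(v)$.

**Lemma 5.3.** *For each $N\ge2$, there is a stationary ergodic process $Z^N$ with $|Z^N_t|\le1$ such that, for all $\zeta\in H^1(\mathbb R)$,*
$$d_{TV}\big((Z^N_t+\zeta(t/N))_{t\in\mathbb Z},\ (Z^N_t)_{t\in\mathbb Z}\big)\le C\|\zeta\|_{H^1}.$$
*There is also a single process $Z^*$ for which this holds for all $N$, with $C\log^2N$ in place of $C$.*

**Proof.** Take nested partitions of $\mathbb Z$ into intervals of length $2^k$, $k\ge1$, whose offsets are given by a uniform 2-adic integer. For such an interval $I$, let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The $h_I$ form an orthogonal basis of $\ell^2(\mathbb Z)$. Put
$$Z=\sum_{k\ge1}c_k\sum_{|I|=2^k}V_{\min I,k}\,h_I,\qquad\sum_kc_k\le1,$$
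where the $V_{t,k}$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. The process $Z$ is a factor of the product of an ergodic rotation and an i.i.d. shift. It is therefore stationary and ergodic.

Let $\zeta_I$ be the coefficient of $\zeta(\cdot/N)$ on $h_I$. It is bounded both by the oscillation and by the root mean square of $\zeta(\cdot/N)$ on $I$. Hence
$$\sum_{|I|=2^k}\zeta_I^2\le C\|\zeta\|_{H^1}^2\,m_k,\qquad m_k=\min(2^k/N,N/2^k).$$
The square root of the density of $V_{t,k}$ belongs to $H^1(\mathbb R)$. A translation by $a$ thus costs at most $Ca^2$ in squared Hellinger distance, and this distance is subadditive over products. Conditioning on the partitions, we get $d_{TV}^2\le C\|\zeta\|_{H^1}^2\sum_km_k/c_k^2$. Take $c_k=c\,m_k^{1/4}$ for $Z^N$, and $c_k=1/(2k^2)$ for $Z^*$. ∎

**The process.** Let $z=z_0Z^N$ and $v=v_*\widetilde Z^N$, where $v_*\ge0$ is small and $\widetilde Z^N$ uses the same partitions with independent coefficients. Using further i.i.d. uniform variables and inverse distribution functions, generate
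$$Y_t\sim Q_{\lambda_t,z_t,v_t},\qquad\lambda_t=f_\theta(Y_{t-1},Y_{t-2},\dots). \tag{5.4}$$
Take $\sigma_0$ large. By the bound on the $\lambda$-derivatives in Lemma 5.2, two such recursions driven by the same uniforms satisfy, conditionally on their inputs,
$$\mathbb P(Y_t\ne Y_t')\le\tfrac12\sup_{s<t}\mathbb P(Y_s\ne Y_s')+C\big(|\theta-\theta'|+|z_t-z_t'|+|v_t-v_t'|\big). \tag{5.5}$$
As in Doukhan and Wintenberger (2008), the Picard iterates therefore converge to a solution of (5.4). It is a shift-equivariant function of the inputs and the uniforms, hence stationary and ergodic. Since $\lambda_t$ is $\mathcal F_{t-1}$-measurable, integrating out $(z,v)$ shows that its law $P_\theta$ belongs to $\mathcal P(\theta)$.

Call $\zeta\in C^1(0,\infty)$ a *profile of size $M$* if $|\zeta(s)|+|\zeta'(s)|\le M\min(s,1/s)$. Extend it by $0$ to $s\le0$, and put
$$\mathcal S\zeta(u)=\int_0^\infty(u+s)^{-\gamma}\zeta(s)\,ds .$$

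We compare two perturbations of the law of $(Y_1,\dots,Y_n)$ under $P_\theta$.

- For a real sequence $(\delta_t)$ that is constant on $t\le0$, $P[\delta]$ is the law obtained by using the parameter $\theta+\delta_tb\in\Theta$ at time $t$ in (5.4).
- For a real sequence $(d_t)$, $\widetilde P[d]$ is the law obtained by keeping the past under $P_\theta$ and drawing $Y_t$ from $Q_{\lambda_t+d_tb,\,z_t,\,v_t+d_t}$ for $1\le t\le n$.

In the next lemma, all the quantities may depend on $n$.

**Lemma 5.4.** *Let $N\ge n$, and let $\zeta$ be a profile of size $M\le1$. Let $d_t=D(t/N)$, where $D$ vanishes on $(-\infty,0]$ and either $D=0$ or $\|D\|_{H^1}=o(v_*)$. Assume that $\sup_t|\delta_t|\to0$, that $v_*n^{3/2-\gamma}\to0$, and that*
$$\sum_{t=1}^n\big(\delta_t-N^{1-\gamma}\mathcal S\zeta(t/N)-d_t\big)^2\to0 . \tag{5.6}$$
*Then $d_{TV}(P[\delta],\widetilde P[d])\le C\sqrt M+o(1)$. If $Z^*$ replaces $Z^N$, the same holds with $CM\log^2N$ added.*

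**Proof.** Primes refer to the process defining $P[\delta]$. By Lemma 5.3, we can couple the inputs so that
$$z_t'=z_t-\zeta(-t/N),\qquad v_t'=v_t+d_t\qquad\text{for all }t,$$
except with probability $CM+o(1)$, or $CM\log^2N+o(1)$ in the case of $Z^*$. Condition on inputs satisfying these identities, and generate the two pasts with the same uniforms. By (5.5),
$$\sup_{s\le0}\mathbb P(Y_s\ne Y'_s)\le CM+o(1).$$
Hence, for $j\ge0$,
$$\psi(Y'_{-j})-\psi(Y_{-j})=-\zeta(j/N)\,b+O(v_*)+\epsilon_{-j},$$
where the $\epsilon_s$ are martingale differences with $\mathbb E|\epsilon_s|^2\le CM+o(1)$.

Along any common path on $\{1,\dots,n\}$, the difference of the two conditional means is
$$\lambda_t'-\lambda_t=\delta_tb+\sum_{j\ge0}(t+j)^{-\gamma}\big\{\psi(Y_{-j}')-\psi(Y_{-j})\big\}.$$
It does not depend on that path. The function $s\mapsto(t+s)^{-\gamma}\zeta(s/N)$ has total variation $O(N^{-\gamma})$, uniformly in $t$, because $|\zeta(s)|\le s^2$ and $|\zeta'(s)|\le s$ near $0$. Thus
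$$\sum_{j\ge0}(t+j)^{-\gamma}\zeta(j/N)=N^{1-\gamma}\mathcal S\zeta(t/N)+O(N^{-\gamma}).$$
Using (5.6) and $\sum_{t\ge1,j\ge0}(t+j)^{-2\gamma}<\infty$, we obtain
$$\mathbb E\sum_{t=1}^n|\lambda_t'-\lambda_t-d_tb|^2\le C\big(M+v_*^2n^{3-2\gamma}+nN^{-2\gamma}\big)+o(1)=CM+o(1).$$

For $t\ge1$, the two transition laws have the same second and third arguments. They are smooth and bounded below on their support, so their Kullback–Leibler divergence is at most $C|\lambda_t'-\lambda_t-d_tb|^2$. Apply the chain rule and Pinsker's inequality given the pasts and the inputs, then average. ∎

### 5.4 Proof of the lower bounds in Theorems 2.1 and 3.1, and of Theorem 2.2 and Proposition 4.1

The following profile imitates a constant. Its construction is modeled on Stieltjes' examples of functions with vanishing moments.

**Lemma 5.5.** *There is a profile $\zeta_0$ such that $\mathcal S\zeta_0(u)=1+O(e^{-1/(2\sqrt u)})$ for $0<u\le1$.*

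**Proof.** Put
$$F(x)=1-\big(1-e^{-x}(1+x)^{-5}\big)^2,\qquad\zeta_0(s)=-\pi^{-1}s^{\gamma-1}\operatorname{Im}F(is^{-1/2}).$$
The function $F$ is real on $[0,\infty)$, and $F(x)=1+O(x^2)$ at $0$. Hence $\zeta_0$ and $\zeta_0'$ are $O(s^{\gamma-5/2})$ at infinity. On the imaginary axis, $F$ and $F'$ are $O(|x|^{-5})$, so $\zeta_0$ and $\zeta_0'$ are $O(s)$ at $0$. Thus $\zeta_0$ is a profile.

Consider $G(s)=(u+s)^{-\gamma}s^{\gamma-1}F(is^{-1/2})$ in the upper half-plane, and integrate it from $0$ to $-T$ along two paths.

The first path follows $[0,T]$ and then the half-circle $|s|=T$. The half-circle contributes $i\pi+o(1)$ as $T\to\infty$.

The second path goes from $0$ to $2iu$, follows the circle $|s|=2u$ to $-2u$, and then follows the real axis. On the last piece, $G$ is real. The first two pieces have length $O(u)$, and on them $|u+s|\ge u$ and $\operatorname{Re}(is^{-1/2})\ge1/(2\sqrt u)$. Since $|F(x)|\le3e^{-\operatorname{Re}x}$ for $\operatorname{Re}x\ge0$, they contribute $O(e^{-1/(2\sqrt u)})$.

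Equating the imaginary parts of the two integrals proves the lemma. ∎

Apply Lemma 5.4 with $N=n\log^2n$, $v_*=0$, $D=0$, $\delta_t\equiv\delta$ and $\zeta=(\delta/r_n)\zeta_0$. We have $N^{1-\gamma}=r_n$, and $e^{-\sqrt{N/t}/2}\le n^{-1/2}$ for $t\le n$. The sum in (5.6) is therefore $O(\delta^2)$. Writing $P_\theta^n$ for the law of the sample, we obtain
$$d_{TV}(P^n_\theta,P^n_{\theta+\delta b})\le C\sqrt{|\delta|/r_n}+o(1), \tag{5.7}$$
uniformly for $|\delta|\le c\,r_n$ and $\theta,\theta+\delta b\in\Theta$.

*Theorem 2.1.* Take $\delta=c\,r_n$, with $c$ so small that the distance in (5.7) is at most $1/2$. By Le Cam's two-point bound, the quadratic risk of any estimator is at least $\delta^2/16$ at one of the two parameters.

*Theorem 3.1.* Take $\delta=\Delta_n$. By (5.7), $Y^{(1)}\sim P_\theta$ and $Y^{(2)}\sim P_{\theta+\delta b}$ can be coupled to agree on $\{1,\dots,n\}$ with probability $1-o(1)$. Their concatenation at any $t^*$ belongs to $\mathcal A_n$, and its law is within $o(1)$ of $P_\theta^n$.

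*Theorem 2.2.* Use $Z^*$, so that $P_\theta$ does not depend on $n$. Fix an integer $k$. By Lemma 5.4, the distance in (5.7) still tends to $0$ uniformly for $|\delta|\le3kn^{-\beta}$. The balls of radius $n^{-\beta}$ around $\theta^j=\theta+3jn^{-\beta}b$, $1\le j\le k$, are disjoint. So for every interior point $\theta$,
$$\sum_{j=1}^kP_{\theta^j}\big(|\widehat\theta_n-\theta^j|\le n^{-\beta}\big)\le1+o(1).$$
After integration over $\theta$, the upper limit of the integral in the theorem is at most $\operatorname{vol}(\Theta)/k$. Let $k\to\infty$.

*Proposition 4.1.* Here $b=e_1$, and $\theta_2,\theta_3$, the last two coordinates of $\theta$, stay fixed in every comparison above. Replace $Q_{\lambda,z}$ by the following law. The first coordinate is Poisson$(\lambda_1)$ and independent of the other two. These have the product Poisson law, with mass $z/a$ added at $(0,0)$ and $(1,1)$ and removed at $(0,1)$ and $(1,0)$. All the marginals are Poisson, and $\mathbb E\psi(Y)=\psi_0+zb$.

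When $v_*=0$, the arguments above use only two further properties of the kernel: a contraction such as (5.5), and a Kullback–Leibler bound quadratic in $\lambda_1$. The first holds under the quantile coupling, with constant $a\sum k^{-\gamma}<1$. The second holds for Poisson laws with means bounded away from zero. ∎

### 5.5 Proof of Theorem 3.2 (ii)

**Lemma 5.6.** *Let $h$ be analytic and bounded by $B$ on the sector $|\arg u|\le(1+\eta)\pi$ of the Riemann surface of the logarithm. For $A\ge1$, there is a profile $\zeta$ of size $CBe^{CA}$ such that $\mathcal S\zeta(u)=h(u)e^{-(\log u)^2/A}$ for all $u>0$.*

**Proof.** The function $H(w)=\int_{\mathbb R}h(e^x)e^{-x^2/A-wx}dx$ is entire. Moving the contour to $\operatorname{Im}x=\mp(1+\eta)\pi$ gives
$$|H(w)|\le Be^{CA}e^{-(1+\eta)\pi|\operatorname{Im}w|},\qquad|\operatorname{Re}w|\le2 .$$
Define
$$\zeta(s)=\frac1{2\pi i}\int_{\operatorname{Re}w=-1/2}H(w)\frac{\Gamma(\gamma)}{\Gamma(\gamma+w)\Gamma(-w)}\,s^{\gamma-1+w}\,dw .$$
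The Gamma factor is entire. By Stirling's formula, it is $O(e^{\pi|\operatorname{Im}w|})$ in this strip. Moving the line to $\operatorname{Re}w=2$ for $s\le1$, and to $\operatorname{Re}w=-2$ for $s>1$, gives the size bound. Finally, for $-\gamma<\operatorname{Re}w<0$,
$$\int_0^\infty(u+s)^{-\gamma}s^{\gamma-1+w}ds=\frac{\Gamma(\gamma+w)\Gamma(-w)}{\Gamma(\gamma)}\,u^w .$$
Fubini's theorem and Fourier inversion give the stated identity. ∎

Since $\kappa<(3-2\gamma)\sigma^2$, we can choose $\varsigma<\sigma$, $\eta>0$ and $q\in(1,2)$ such that
$$\frac{q\,\kappa}{(1-3\eta)(3-2\gamma)\varsigma^2}<1-\eta. \tag{5.8}$$
In this proof, $J$ is defined by $\pi J=(1-3\eta)(3/2-\gamma)\log n$. Take $N=n$, $v_*=n^{-1/2}\log^6n$, and $\theta$ in the interior of $\Theta$.

For a date $t^*=n\tau$, define $\delta>0$ by $n\tau\sqrt{1-\tau}\,\delta^2=\kappa\log n\log\log n$, and put $\delta_t=\delta\mathbf 1_{t>t^*}$. Then $P[\delta]$ belongs to $\mathcal A_n'(\kappa)$, and $n\delta^2=O(J\log J)$. All the estimates below are uniform in $\tau\in[\varepsilon,1-\varepsilon]$.

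**Step 1: the past absorbs the low frequencies of the jump.** By (3.1), $\mathbf 1_{u>\tau}=\rho_\tau(x(u))+g(x(u))$, where
$$g(x)=\Phi\big(J(x_\tau+x)\big)+\Phi\big(J(x_\tau-x)\big)-1 .$$
The function $g$ is even and entire, and $|g(x)|\le Ce^{(1+\eta)J|\operatorname{Im}x|}$.

By evenness, $w\mapsto g(2i\arccos w)$ is analytic on $\mathbb C\setminus(-\infty,-1]$. Moreover,
$$0\le\operatorname{Re}\arccos w\le\max(\pi/2,|\arg w|),$$
as one sees from $\cos(a+iy)=\cos a\cosh y-i\sin a\sinh y$. Hence $h(u)=g(x(u))=g(2i\arccos u^{-1/2})$ satisfies the hypothesis of Lemma 5.6, with
$$B=Ce^{(1+\eta)^2\pi J}\le Cn^{(1-\eta)(3/2-\gamma)}.$$

Take $A=(\log n)^{2/3}$, and multiply the resulting profile by $\delta n^{\gamma-1}$. This gives a profile $\zeta$ of size $n^{-\eta(3/2-\gamma)+o(1)}\to0$ such that
$$\delta_t-n^{1-\gamma}\mathcal S\zeta(t/n)=\delta\rho_\tau(x(t/n))+O\big(\delta\log^2(t/n)/A\big).$$
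The squares of the error terms sum to $O(n\delta^2/A^2)=o(1)$.

**Step 2: localization.** Let $\chi$ be the piecewise linear function equal to $1$ on $[2J^{-3},J^{\eta-1}]$ and to $0$ outside $[J^{-3},2J^{\eta-1}]$. Put
$$D(u)=\delta\rho_\tau(x(u))\,\chi(|u-\tau|),\qquad d_t=D(t/n).$$
Then $\|D\|_{H^1}\le C\delta J^3=o(v_*)$. By the rapid decay of $\varrho$, inserting $\chi$ changes the sequence by $O(n\delta^2J^{-3})=o(1)$ in squared $\ell^2$ norm. Thus (5.6) holds, and Lemma 5.4 gives
$$d_{TV}(P[\delta],\widetilde P[d])\to0. \tag{5.9}$$
By comparison with an integral and (5.2),
$$\sum_td_t^2\le(1+o(1))\frac{\delta^2n\tau\sqrt{1-\tau}}{\pi J}=(1+o(1))\frac{2\kappa\log J}{(1-3\eta)(3-2\gamma)} . \tag{5.10}$$

**Step 3: averaging over the date.** Choose $k\ge cJ^{1-\eta}$ increasing dates whose sequences $d^1,\dots,d^k$ are supported on disjoint intervals. Work on the space that also carries the past and the inputs.

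In (5.3), replacing $(\lambda,v)$ by $(\lambda+db,v+d)$ leaves $\lambda-vb$ unchanged. The likelihood ratio of $\widetilde P[d^i]$ with respect to $P_\theta$ is therefore
$$\ell_i=\prod_t(1+d^i_tW_t),\qquad W_t=\frac{b^T(Y_t-\lambda_t+v_tb)}{\varsigma^2+v_tb^T(Y_t-\lambda_t+v_tb)} .$$
Under $P_\theta$, the $W_t$ are bounded martingale differences with conditional variance $\varsigma^{-2}+O(v_*)$. A second-order expansion of $(1+x)^q$ and successive conditioning give
$$\mathbb E\ell_i^q\le\exp\Big\{(1+o(1))\frac{q(q-1)}{2\varsigma^2}\sum_t(d^i_t)^2\Big\}.$$

Because the intervals are disjoint, the $\ell_i-1$ are martingale differences. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\epsilon_i|^q\le2\sum\mathbb E|\epsilon_i|^q$ for martingale differences $\epsilon_i$ and $1\le q\le2$. Together with (5.8) and (5.10), it yields
$$\mathbb E\Big|\frac1k\sum_{i=1}^k\ell_i-1\Big|^q\le Ck^{1-q}\max_i\mathbb E\ell_i^q\longrightarrow0 .$$

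By (5.9), the uniform mixture of the $k$ corresponding alternatives is within $o(1)$ of $P_\theta^n$ in total variation. For every test, the sum of the two maximal error probabilities is thus at least $1-o(1)$. ∎
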